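# Sharp Approximation Thresholds for Bandit Submodular Coordination of Fixed-Size Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much tracking regret a team of fixed size must pay for a given approximation ratio in bandit submodular coordination. In this problem, $N$ robots with $V$ actions each face $T$ adversarial monotone submodular objectives. The optimal actions change at most $\Delta$ times, and the robots observe only the values of subsets of the actions they execute. Xu, Lin, and Tzoumas state a regret bound of $\tilde O(\sqrt{VT(\Delta+1)})$ at ratio $1/2$. We show that every fixed $N\ge2$ has thresholds $0=\alpha_{N,0}<\alpha_{N,1}<\dots<\alpha_{N,N}=1$ with the following property. At each ratio strictly between $\alpha_{N,k-1}$ and $\alpha_{N,k}$, and for all large enough $V$, the minimax expected tracking regret is $\Theta(\min\{T,\,V^k(\Delta+1)\})$. Each threshold is the value of an explicit linear program, which we solve in closed form when $N-k\le5$ and to within $10^{-6}$ otherwise. The nontrivial thresholds are $2/3$ for two robots, and $7/11$ and $7/9$ for three. For two to six robots, we also show that the square-root rate is tight up to a logarithm at the first threshold itself. This holds for adaptive environments, known $\Delta$, and $V(\Delta+1)\le T\le V^2(\Delta+1)$.

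## I. Introduction

Robots that track targets or monitor an area together must repeatedly solve

$$\max_{a_{i,t}\in\mathcal V_i,\ i=1,\dots,N} f_t(\{a_{1,t},\dots,a_{N,t}\}),\qquad t=1,\dots,T,\tag{1}$$

where $\mathcal V_i$ holds the $V$ actions of robot $i$. The objective $f_t$ is submodular because the robots' observations overlap. If $f_t$ is known in advance, Sequential Greedy attains half of the optimum [2].

Xu, Lin, and Tzoumas [1] study (1) when $f_t$ is unpredictable and can be evaluated only afterwards, on subsets of the executed actions. They state that their Bandit Sequential Greedy (BSG) algorithm collects half of the optimal value up to a regret of $\tilde O(\sqrt{NVT(\Delta+N)})$, where $\Delta$ counts changes of the optimal actions. They also note that the team could be treated as a single learner with $V^N$ actions. That approach needs no discount of the optimum, but its cost is prohibitive. Earlier work addresses two aspects of the range between these extremes.

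*a) Better ratios:* Zhang et al. [3] track the optimum at ratio $1-1/e$, given the marginal gains of actions that were not executed. Under bandit feedback, the same ratio is attainable against a fixed comparator [4]–[6], and Quinn and Aggarwal [6] obtain horizon-independent regret at smaller ratios.

Small teams can exceed $1-1/e$ on a fixed objective. Gairing [10] designs utilities for $n$-player covering games whose equilibria have ratio $1-1/E_n$, where

$$E_n\triangleq\sum_{j=0}^{n-1}\frac1{j!}+\frac1{(n-1)\,(n-1)!}>e .\tag{2}$$

Filmus and Ward obtain this constant by local search for coverage [11], and extend the method to submodular functions [12]. Such utilities can be found by linear programming [13], [14]. The tight examples in these works concern equilibria and local optima, so they do not limit arbitrary learning algorithms.

*b) Known barriers:* As the rank of the constraint grows, exceeding $1-1/e$ by a constant takes exponentially many value queries. Pedramfar and Aggarwal [7] treat this regime for feasible queries. Tajdini et al. [8] prove bandit lower bounds for noisy rewards under a cardinality constraint, with a greedy benchmark.

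The closest result is due to Nemhauser and Wolsey [9]. For a cardinality constraint, they show that partial enumeration followed by greedy is optimal for each polynomial degree of the query budget. For two elements, their first threshold is $3/4$. In (1), two actions of the same robot can never be evaluated together, and the corresponding threshold turns out to be $2/3$.

**Goal.** For a fixed team size, we seek the optimal tracking regret as a function of the ratio, over all algorithms with the feedback of [1].

**Contributions.** With constants that depend on $N$ and the ratio, and for large enough $V$, we prove the following.

- *Optimal regret between thresholds.* For $\alpha_{N,k-1}<\alpha<\alpha_{N,k}$, the minimax regret is $\Theta(\min\{T,V^k(\Delta+1)\})$ (Theorem 2). The lower bound allows unlimited computation.
- *Limits on improving BSG.* At ratio $1/2$, the optimal regret is $\Theta(\min\{T,V(\Delta+1)\})$, and this order persists at all ratios below $\alpha_{N,1}$. Above $\alpha_{N,1}$, no algorithm satisfies the bound stated for BSG.
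- *A square-root lower bound.* Let $2\le N\le6$ and $V(\Delta+1)\le T\le V^2(\Delta+1)$. At ratio exactly $\alpha_{N,1}=1-1/E_N$, the minimax regret against adaptive environments is $\tilde\Theta(\sqrt{VT(\Delta+1)})$ (Theorem 3).

The main technical contribution is a family of hard objectives (Theorem 1). The $k$-th objective reveals nothing until $k+1$ robots execute their optimal actions simultaneously, and until then it pays exactly $\alpha_{N,k}$ of the optimum. The difficulty is to keep it submodular on the entire ground set, including the sets that cannot be executed. The matching algorithm is an online combination of partial enumeration [9] and designed utilities [10]–[14], and we do not claim those ideas as new.

## II. Bandit Submodular Coordination at an Arbitrary Ratio

We write $[N]=\{1,\dots,N\}$, $S+a=S\cup\{a\}$, and $z_+=\max\{z,0\}$. An *objective* is a normalized, non-decreasing, submodular set function.

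**Agents and actions.** There are $N\ge2$ agents with disjoint action sets $\mathcal V_i$ of size $V\ge2$. A *joint action* contains one action of each agent.

**Environment.** At step $t$, the environment chooses an objective $f_t$ on $\bigcup_i\mathcal V_i$ and names a joint action $O_t=\{o_{i,t}\}_i$ that maximizes it. We assume $f_t(O_t)\le1$. The normalization of marginal gains in [1] differs from this by a factor of at most $N$. The environment is *adaptive* if its choices may depend on the agents' earlier actions, and *oblivious* otherwise.

**Feedback.** The agents execute a joint action $A_t$ without seeing $f_t$. They then learn $f_t(S)$ for every $S\subseteq A_t$, as in [1, Problem 1].

**Definition 1 (Tracking Regret).** For $\alpha\in(0,1]$, let

$$\mathrm{Reg}^{(\alpha)}_T\triangleq\alpha\sum_{t=1}^Tf_t(O_t)-\sum_{t=1}^Tf_t(A_t),\qquad \Delta(T)\triangleq\sum_{t=1}^{T-1}\sum_{i=1}^N\mathbf 1(o_{i,t}\ne o_{i,t+1}).$$

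The case $\alpha=1/2$ is the regret of [1].

**Problem 1.** Determine

$$R_\alpha(N,V,T,\Delta)\triangleq\inf\,\sup\ \mathbb E\big[\mathrm{Reg}_T^{(\alpha)}\big].$$

The infimum is over all randomized algorithms, and the supremum is over adaptive environments with $\Delta(T)\le\Delta$.

**Thresholds.** Let $\Omega_n=\{o_1,b_1,\dots,o_n,b_n\}$, with $O=\{o_i\}_i$ and $B=\{b_i\}_i$. Here $o_i$ stands for the optimal action of agent $i$, and $b_i$ for any other action. A subset of $\Omega_n$ is *playable* if it has at most one element of each agent. A function on subsets of $\Omega_n$ is *symmetric* if it is invariant under permutations of the agents.

**Definition 2 (Hiding Objective).** An objective on $\Omega_n$ is *$k$-hiding* if its value on playable sets $S$ with $|S\cap O|\le k$ depends only on $|S|$.

For $k\in[N]$, we use throughout the abbreviations

$$q\triangleq k-1,\qquad n\triangleq N-q.$$

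**Definition 3 (Thresholds).** Let $\alpha_{N,0}\triangleq0$. For $k\in[N]$, let

$$\alpha_{N,k}\triangleq\min\big\{q\,g(o_1)+g(B)\ :\ q\,g(o_1)+g(O)=1\big\},\tag{3}$$

where $g$ ranges over the symmetric $1$-hiding objectives on $\Omega_n$.

This is a linear program with $O(n^3)$ variables. A multiple of $|S|$ is feasible and has value $1$. For $n=1$, hiding forces $g(B)=g(O)$, so $\alpha_{N,N}=1$.

## III. The Guess-and-Track Algorithm

We first describe a single-learner subroutine, and then the team's algorithm.

### A. A Subroutine for Tracking the Best Option

The subroutine is mirror ascent with the logarithmic barrier, as used for approximate regret by Foster et al. [15]. We run it on a truncated simplex, following [16].

A *learner* with $M$ options and parameter $\varepsilon\in(0,1/2]$ keeps a probability vector in $\mathcal P=\{p:\ p_a\ge\varepsilon/M\ \forall a\}$, initially uniform. In one *call*, it draws $a\sim p$ and receives a reward $r\in[-1,1]$. It forms the estimate $\hat r=(r/p_a)\mathbf e_a$ and moves to

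$$p'=\arg\max_{v\in\mathcal P}\ \varepsilon\langle\hat r,v\rangle-\mathcal B(v,p),\qquad \mathcal B(v,p)\triangleq\sum_a\Big(\frac{v_a}{p_a}-1-\ln\frac{v_a}{p_a}\Big).$$

For an option $o$, let $p^o=(1-\varepsilon)\mathbf e_o+(\varepsilon/M)\mathbf 1$. Associate with each call the quantity $Z(o)\triangleq\langle\hat r,p^o-p\rangle-\varepsilon r^2$.

**Lemma 1 (Guarantee of the Learner).**

1. Over any run of consecutive calls, $\sum Z(o)\le2M/\varepsilon^2$ for every option $o$.
2. Suppose the rewards $r(\cdot)\in[-s,s]$ of all options, with $s\le1$, are fixed before the draw. Then $\mathbb E[Z(o)]\ge r(o)-\mathbb E[r(a)]-3\varepsilon s$.

### B. The Team's Algorithm

Fix $k\in[N]$. For symmetric $g$, being $1$-hiding amounts to the $n$ equations

$$\xi_j(g)\triangleq g(B_J+o_i)-g(B_J+b_i)=0,\qquad j=0,\dots,n-1,$$

where $B_J=\{b_l\}_{l\in J}$, $|J|=j$, and $i\notin J$. Strong duality for (3) therefore gives real numbers $c_0,\dots,c_{n-1}$ such that every symmetric objective $g$ on $\Omega_n$ satisfies

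$$q\,g(o_1)+g(B)\ \ge\ \alpha_{N,k}\big(q\,g(o_1)+g(O)\big)-\sum_{j=0}^{n-1}c_j\,\xi_j(g).\tag{4}$$

Let $\bar c=\max\{1,\sum_j|c_j|\}$.

A *guess* $G$ consists of $q$ agents, called leaders, and one action for each of them. The other $n$ agents are its followers. There are $M=\binom NqV^q$ guesses. When the followers play the actions $b_l$, follower $i$ is assigned the utility

$$u_{i,t}(a)\triangleq\frac1n\sum_{j=0}^{n-1}c_j\ \operatorname*{avg}_{|J|=j}\ f_t(G\cup B_J+a),\tag{5}$$

where $J$ ranges over sets of followers other than $i$. The feedback determines $u_{i,t}(b_i)$, and $|u_{i,t}(a)|\le\bar c\,f_t(O_t)$ for all $a\in\mathcal V_i$.

**Algorithm 1 (Guess-and-Track).** Keep a master learner whose options are the guesses. For each guess $G$ and each of its followers $i$, keep a learner $L_{G,i}$ on $\mathcal V_i$. At each step:

1. With probability $\varepsilon$, declare a *training step* and draw $G$ uniformly. Otherwise, draw $G$ from the master.
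2. The leaders execute $G$. Each follower $i$ independently draws $b_i$ from $L_{G,i}$ and executes it.
3. In a training step, update each $L_{G,i}$ with the reward $u_{i,t}(b_i)/\bar c$. Otherwise, update only the master, with the reward $f_t(A_t)$.

Only draws that are followed by an update count as calls.

## IV. Optimal Performance Guarantees

We first evaluate the thresholds. We then give the optimal regret between them and at the first one. All proofs are in the appendices.

### A. Values of the Thresholds

**Proposition 1 (Closed Form).** Let $1\le k\le N-1$ and $n=N-k+1$. Then

$$1-\frac{n}{N\,e}\ \le\ \alpha_{N,k}\ \le\ 1-\frac{n}{N\,E_n}.$$

For $n\le6$, the upper bound is an equality. For $n\ge7$, the two bounds differ by less than $10^{-6}$. Moreover, $\alpha_{N,0}<\alpha_{N,1}<\dots<\alpha_{N,N}$.

### B. Tracking Regret Between the Thresholds

Program (3) involves only $n$ agents and hides only single optimal actions. The next theorem shows that all $N$ agents can hide every $k$-tuple of optimal actions at the same value.

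**Theorem 1 (Hard Objectives).** For every $1\le k\le N-1$, there is a $k$-hiding objective $f$ on $\Omega_N$ with $f(O)=1$ and $f(B)=\alpha_{N,k}$, for which $O$ is the unique best joint action.

**Theorem 2 (Optimal Tracking Regret).** Fix $N\ge2$, $k\in[N]$, and $\alpha\in(0,1]$.

1. Suppose $\theta\triangleq\alpha-\alpha_{N,k-1}>0$ and $V^k\ge2\binom Nk/\theta$. For all integers $T\ge1$ and $\Delta\ge0$ and every algorithm, some oblivious environment with $\Delta(T)\le\Delta$ forces
$$\mathbb E\big[\mathrm{Reg}_T^{(\alpha)}\big]\ \ge\ \min\bigg\{\frac{\theta T}{4},\ \frac{\theta^2\,V^k(\Delta+1)}{8N\binom Nk}\bigg\}.$$
2. Suppose $\alpha<\alpha_{N,k}$. With $\varepsilon$ depending only on $N$, $k$, and $\alpha$, Algorithm 1 guarantees in every adaptive environment
$$\mathbb E\big[\mathrm{Reg}_T^{(\alpha)}\big]\ \le\ O_N\bigg(\frac{V^k\,\mathbb E[\Delta(T)+1]}{(\alpha_{N,k}-\alpha)^3}\bigg).$$

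Consequently, if $\alpha_{N,k-1}<\alpha<\alpha_{N,k}$ and $V$ is as in part 1, then

$$R_\alpha(N,V,T,\Delta)=\Theta_{N,\alpha}\big(\min\{T,\ V^k(\Delta+1)\}\big).$$

Since $\alpha_{N,1}\ge1-1/e$, the ratio $1/2$ of [1] lies in the first interval. There the regret need not grow with $T$ at all, and the algorithm needs to know neither $T$ nor $\Delta$.

For $\alpha>\alpha_{N,1}$, take $\Delta=0$ and $T=V^2$. Part 1 then gives regret $\Omega(V^2)$, whereas a bound of BSG's form would give $\tilde O(V^{3/2})$. Hence no such bound holds at any ratio above $\alpha_{N,1}$.

### C. Tracking Regret at the First Threshold

**Theorem 3 (Square-Root Rate).** Let $\alpha=\alpha_{N,1}$.

1. For every $N\ge2$, we have $R_\alpha\le O_N\big(\sqrt{VT(\Delta+1)\ln(VT)}\big)$. The algorithm uses $T$ and $\Delta$.
2. If $2\le N\le6$, $V$ is large enough, and $V(\Delta+1)\le T\le V^2(\Delta+1)$, then $R_\alpha\ge\Omega\big(\sqrt{VT(\Delta+1)}\big)$. The environment is adaptive, and each $f_t$ counts the coverage of at most one target.

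In the range of part 2, neither the ratio nor, up to the logarithm, the regret of part 1 can be improved.

## V. Examples for Small Teams

Proposition 1 gives all thresholds $\alpha_{N,k}$ for up to six robots:

| $N$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| 2 | 2/3 | 1 | | | | |
| 3 | 7/11 | 7/9 | 1 | | | |
| 4 | 31/49 | 8/11 | 5/6 | 1 | | |
| 5 | 55/87 | 173/245 | 43/55 | 13/15 | 1 | |
| 6 | 1031/1631 | 181/261 | 37/49 | 9/11 | 8/9 | 1 |

For two robots, the team size simulated in [1], the hard objective counts how many of six targets are seen. Let the actions see

$$o_1:\{1,2,3\},\qquad o_2:\{4,5,6\},\qquad b_1:\{1,4,5\},\qquad b_2:\{1,2,4\}.$$

Every single action sees three targets. Every joint action sees four, except $\{o_1,o_2\}$, which sees all six. If robot $i$ has $V-1$ copies of $b_i$, then the counts give no guidance, and exceeding $2/3$ requires a search among $V^2$ pairs.

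## VI. Conclusion

**Summary.** For a fixed team, the regret per change of the optimum is of order $V,V^2,\dots,V^N$ on successive intervals of the ratio. Program (3) locates every jump exactly. For up to six robots, the first jump occurs at Gairing's constant, which therefore limits every learning algorithm with subquadratic regret in $V$.

**Limitations.** (i) We do not optimize the dependence on $N$. Algorithm 1 uses up to $2^N$ evaluations per step and $O_N(V^k)$ memory. (ii) The lower bounds assume that the robots observe only function values. (iii) We do not claim that the closed form of Proposition 1 is exact for $n\ge7$. (iv) At the thresholds themselves, we determine the regret only in the range of Theorem 3.

**Future work.** Two questions remain: the regret at the higher thresholds, and the regret at the first threshold for oblivious environments or longer horizons.

## Appendix A. Proof of Lemma 1

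The optimality of $p'$ and the three-point identity for $\mathcal B$ give

$$\varepsilon\langle\hat r,p^o-p\rangle\le\mathcal B(p^o,p)-\mathcal B(p^o,p')+\big[\varepsilon\langle\hat r,p'-p\rangle-\mathcal B(p',p)\big].$$

Keeping only the drawn coordinate of $\mathcal B(p',p)$, we bound the bracket by

$$\sup_{z>0}\big\{\varepsilon r(z-1)-(z-1-\ln z)\big\}=-\varepsilon r-\ln(1-\varepsilon r)\le\varepsilon^2r^2.$$

Part 1 follows by telescoping, since $0\le\mathcal B(v,p)\le\sum_a(v_a/p_a+p_a/v_a)\le2M/\varepsilon$ on $\mathcal P$.

For part 2, the estimate $\hat r$ is unbiased, $\langle r,p^o\rangle\ge r(o)-2\varepsilon s$, and $r(a)^2\le s$. ∎

## Appendix B. Proof of Proposition 1

The *type* $(x,y,w)$ of a set $S$ counts the agents that have in $S$ neither element, only $b_i$, and both elements, respectively. In this appendix and the next, $r=x+y$ is the number of missing $o$'s and $m=y+w$ is the number of $b$'s present. We write symmetric functions as functions of the type, and omit terms whose coefficient is zero.

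For distinct $a,a'\notin S$, let

$$\partial_{aa'}h(S)\triangleq h(S)-h(S+a)-h(S+a')+h(S+a+a').$$

A function $h$ is supermodular exactly when all these second differences are nonnegative.

**Step 1: slacks.** Take a feasible $g$ in (3) and rescale it so that $g(O)=n$. Set

$$h^*=n-g,\qquad \gamma_j=h^*(n-j,j,0),\qquad d_j=\gamma_j-\gamma_{j+1}.$$

Then $d_0=g(o_1)\ge1$, and the value of $g$ in (3) is

$$1-\frac{\gamma_n}{n+qd_0}.\tag{6}$$

Hiding and submodularity imply the following fact.

(∗) Adding $o_i$ to a set that contains $j$ elements $b_l$ with $l\ne i$ lowers $h^*$ by at most $d_j$.

Define

$$\phi_m(x,y)=xd_m+yd_{m-1}-h^*(x,y,m-y),\qquad\sigma_m=\phi_m(n-m,m).$$

By (∗), $\phi_m$ is non-decreasing in $x$ and $y$. It is concave in each by submodularity, and $\phi_m(0,0)\ge0$ by monotonicity. Hence

$$0\le\phi_m\le\sigma_m=(n-m)d_m+md_{m-1}-\gamma_m.\tag{7}$$

**Step 2: $\gamma_n\le n/e$.** We use the exponential weighting of [12]. Let $\pi_j(z)=\binom njz^j(1-z)^{n-j}$ and $F(z)=\sum_j\pi_j(z)(n-\gamma_j)$. Then

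$$\sum_j\pi_j(z)(n-j)d_j=(1-z)F'(z),\qquad\sum_j\pi_j(z)\,jd_{j-1}=zF'(z).$$

Thus $F+F'=n+\sum_j\pi_j\sigma_j$. Multiply by $e^{z-1}$ and integrate over $[0,1]$. Since $F(0)=0$ and $\int_0^1\pi_j=1/(n+1)$, we get

$$\frac ne-\gamma_n=\sum_j\sigma_j\int_0^1e^{z-1}\pi_j(z)\,dz\ \ge\ \frac1{e(n+1)}\sum_j\sigma_j\ \ge0.\tag{8}$$

With (6) and $d_0\ge1$, this proves the lower bound on $\alpha_{N,k}$.

**Step 3: $\gamma_n\le n/E_n$ for $n\le6$.** Suppose $\lambda_0,\dots,\lambda_n$ satisfy

$$\sum_{l>j}\lambda_l+(n-j)\lambda_j+(j+1)\lambda_{j+1}=1,\qquad j=0,\dots,n-1.$$

We have $n+\sigma_j=\sum_{l<j}d_l+(n-j)d_j+jd_{j-1}$. Comparing the coefficients of each $d_j$ gives $n-\gamma_n=\sum_j\lambda_j(n+\sigma_j)$. The following vectors solve the equations, and each has sum $1-1/E_n$.

| $n$ | $E_n$ | $(\lambda_0,\dots,\lambda_n)$ |
|---|---|---|
| 2 | 3 | $(1,0,1)/3$ |
| 3 | 11/4 | $(2,0,3,2)/11$ |
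| 4 | 49/18 | $(6,0,12,4,9)/49$ |
| 5 | 87/32 | $(8,0,20,0,15,12)/87$ |
| 6 | 1631/600 | $(120,0,360,-120,330,126,215)/1631$ |

It remains to show $\sum_j\lambda_j\sigma_j\ge0$. This is immediate for $n\le5$. For $n=6$, it suffices to show $\sigma_3\le3\sigma_2+2\sigma_4$. By hiding and concavity,

$$\sigma_3=\phi_3(2,3)\le\tfrac32\phi_3(0,2)+2\big[\phi_3(1,3)-\phi_3(0,3)\big].$$

Submodularity gives $h^*(2,0,1)+h^*(0,2,1)\ge2h^*(1,1,1)$, and therefore

$$\phi_3(0,2)\le2\phi_2(1,1)-\phi_1(2,0)\le2\sigma_2.$$

It also gives $h^*(1,3,0)-h^*(0,3,0)\ge h^*(0,4,0)-h^*(0,3,1)$, and therefore

$$\phi_3(1,3)-\phi_3(0,3)\le\phi_4(0,4)-\phi_4(0,3)\le\sigma_4.$$

The three displays prove the claim.

**Step 4: an objective with $\gamma_n=n/E_n$.** The following is an integral form of the coverage example behind (2); compare [10], [11]. For $t>0$, put

$$z=\frac t{1+t},\qquad d\mu=\frac{(1+t)^{n-1}e^{-t}}{E_n\,(n-1)!}\,dt.$$

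For all integers $j\ge0$, define

$$\Gamma_j=\int\frac{z^j}{1-z}\,d\mu,\qquad U_j=\Gamma_j-\Gamma_{j+1},\qquad D_j=U_j-U_{j+1},\qquad C_j=D_j-D_{j+1}.$$

Each of these is the integral of $z^j$ times a power of $1-z$. Hence all four sequences are positive and decreasing. Integration by parts in $\int t^j(1+t)^{n-j}e^{-t}dt$ yields

$$\Gamma_j=nU_j+jD_{j-1}\qquad\text{for all }j\ge1.\tag{9}$$

Let $\tau=1/(E_n(n-1)(n-1)!)$. For $j=0$, the same computation gives $\Gamma_0=nU_0+(n-1)\tau$. Direct integration gives $U_0=1-\tau$ and $\Gamma_n=n/E_n$. In particular, $\Gamma_1=\Gamma_0-U_0=n-1$.

Let $m_i$ be the number of elements $b_l\in S$ with $l\neq i$. Define

$$H(S)=\sum_{i:\,o_i\notin S}\big(U_{m_i}+\tau\mathbf 1(m=0)\big)=xU_m+yU_{m-1}+\tau r\,\mathbf 1(m=0).\tag{10}$$

This function is non-increasing. For $i\ne j$, its second differences satisfy

$$\partial_{o_io_j}H=0,\qquad\partial_{o_ib_i}H\ge0,\qquad\partial_{o_ib_j}H\ge D_m,\qquad\partial_{b_ib_j}H\ge\sum_{l\ne i,j:\ o_l\notin S}C_{m_l}.\tag{11}$$

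So $\bar g=n-H$ is a symmetric objective on $\Omega_n$ with $\bar g(O)=n$. By (9) and $\Gamma_1=n-1$, a playable set of size $j\ge1$ with at most one $o$ has $H=\Gamma_j$. Thus $\bar g$ is $1$-hiding. Marking its quantities from Step 1 with bars, we have

$$\bar d_0=1,\qquad\bar d_j=U_j\ \ (j\ge1),\qquad\bar\gamma_n=n/E_n,\qquad\bar\sigma_j=\tau\mathbf 1(j=1).$$

By (6), this proves the upper bound. With Step 3, it proves equality for $n\le6$.

**Step 5: numerical claims.** Since $E_j-E_{j+1}=1/(j(j-1)j!)$ and $E_j\to e$,

$$0<E_n-e\le\frac{n+1}{n^2(n-1)\,n!}.\tag{12}$$

For $n\ge7$, this gives $1/e-1/E_n<10^{-6}$. For $n\ge2$, it gives $n/E_n>(n-1)/e$, so the thresholds increase strictly. ∎

## Appendix C. Proof of Theorem 1

Let $g$ be optimal in (3), rescaled as in Appendix B. If $n\le6$, take $g=\bar g$. The *level* of $S\subseteq\Omega_N$ is

$$\ell=|S|-q=n-r+m.$$

Steps 1–4 concern only sets of level at least $1$. We first extend $H$ from $n$ to $N$ agents, with room to spare in most supermodularity constraints. We then show that $h^*$ is close enough to $H$ to be extended as well. Step 5 handles the smaller sets.

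**Step 1: extending $H$.** For $r\le n$, define $H$ by (10). For $r\ge n-1$, define

$$H(S)=\Gamma_\ell-wD_{m-1}.\tag{13}$$

The two definitions agree where they overlap. For $m\ge1$, equation (9) turns (10) into $\Gamma_m-(n-r)U_m-wD_{m-1}$, which equals (13) when $r\in\{n-1,n\}$. For $m=0$, only $r=n-1$ occurs in the overlap, and both formulas give $n-1$.

If $r\le n$, the bounds (11) apply at $S$. If $r\ge n+1$, then (13) applies to all four sets in a second difference, and $m\ge\ell+1$. The second difference of $\Gamma_\ell$ is $D_\ell$. That of $wD_{m-1}$ is:

- equal to $0$ for the pair $o_i,o_j$;
- at most $0$ for the pair $o_i,b_j$ with $i\ne j$;
- equal to $D_m$ for the pair $o_i,b_i$;
- at most $w(C_{m-1}-C_m)$ for the pair $b_i,b_j$.

Taking the second difference of (9) at $j=m$ gives

$$m(C_{m-1}-C_m)=D_m-(n-2)C_m\le D_m.$$

Since $w\le m$, we conclude that

$$\partial_{aa'}H(S)\ge D_\ell-D_m\ge C_\ell\qquad\text{whenever }r\ge n+1.\tag{14}$$

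**Step 2: extending $h^*$.** Put $d_n=U_n$ and $\beta=-h^*(0,0,n)$. By (7), $0\le\beta\le\sigma_n$. Let $\delta_j=\gamma_j-\bar\gamma_j$ for $0\le j\le n$, and let $\delta_j=-\beta$ for $j>n$. Define

$$h(S)=\begin{cases}h^*(\min\{x,n-m\},\,y,\,w)+(x+m-n)_+\,d_m,&\text{if }r\le n\text{ and }m\le n,\\ H(S)+\delta_\ell,&\text{otherwise.}\end{cases}\tag{15}$$

A playable set with at most $k$ elements of $O$ has $w=0$, $r\ge n-1$, and $\ell\le n$. In either case of (15), it therefore has

$$h(S)=\gamma_\ell.\tag{16}$$

Also, $h(O)=0$.

**Step 3: $h$ is close to $H$.** We claim that

$$\eta\triangleq\max_S|h(S)-H(S)|\le C_n/4.\tag{17}$$

If $n\le6$, then $h=H$. So let $n\ge7$ and put $\zeta=2/(E_n\,n!)$. Note that $\tau\le\zeta$.

The optimality of $g$ and (6) give $\gamma_n\ge n/E_n$. Then (8) and (12) yield

$$\sum_j\sigma_j\le\zeta,\qquad0\le(n+1)\delta_n\le\zeta/e.$$

Subtracting the expressions (7) for $\sigma_j$ and $\bar\sigma_j$, we obtain

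$$(n-2j-1)\delta_j-(n-j)\delta_{j+1}+j\delta_{j-1}=\sigma_j-\bar\sigma_j,\qquad0\le j\le n.\tag{18}$$

We solve this recurrence from both ends toward the middle.

For $j\le(n-1)/2$, solve (18) for $\delta_{j+1}$. The coefficients of $\delta_j$ and $\delta_{j-1}$ are nonnegative with sum at most $1$, and $n-j\ge n/2$. Starting from $\delta_0=0$, induction gives

$$-\frac2n\sum_{l<j}\sigma_l\ \le\ \delta_j\ \le\ \frac2n\sum_{l<j}\bar\sigma_l\qquad\text{for }j\le\lceil n/2\rceil.$$

For $n/2<j\le n$, equation (18) reads

$$j\delta_{j-1}=(2j+1-n)\delta_j+(n-j)\delta_{j+1}+\sigma_j.$$

All coefficients here are nonnegative, so $\delta_j\ge0$ for $n/2\le j\le n$. With $\hat\delta_j=\max_{j\le l\le n}\delta_l$, we also get $j\hat\delta_{j-1}\le(j+1)\hat\delta_j+\sigma_j$. Telescoping gives $(j+1)\hat\delta_j\le\zeta/e+\zeta$ for $n/2\le j\le n$.

Thus $\delta_0,\dots,\delta_n\in[-2\zeta/n,\,3\zeta/n]$, and $|d_j-\bar d_j|\le5\zeta/n$ for all $j\le n$.

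In the first case of (15), inequality (7) shows that $xd_m+yd_{m-1}-h$ and $x\bar d_m+y\bar d_{m-1}-H$ both lie in $[0,\zeta]$. As $x+y\le n$, we get $|h-H|\le6\zeta$. In the second case, $|h-H|=|\delta_\ell|\le\zeta$. Hence $\eta\le6\zeta$.

On the other hand, Jensen's inequality for the Gamma distribution with mean $n+1$ gives

$$C_n=\frac n{E_n}\int_0^\infty\frac1{(1+t)^3}\,\frac{t^ne^{-t}}{n!}\,dt\ \ge\ \frac n{E_n(n+2)^3}.$$

So (17) follows from $n\cdot n!\ge48(n+2)^3$. At $n=7$, this reads $35280\ge34992$. Each increase of $n$ multiplies the left side by more than $8$ and the right side by less than $2$.

**Step 4: $h$ is supermodular and non-increasing.** Consider a second difference at a set $S$.

If $m>n$ and $\ell>n$, then $h=H-\beta$ on all four sets, and (11) or (14) applies. If $r\ge n+1$ and $\ell\le n$, then (14) and (17) give $\partial_{aa'}h\ge C_n-4\eta\ge0$.

Since $\ell=n-r+m$, the remaining case is $r\le n$ and $m\le n$. Here (11) gives $\partial_{aa'}H\ge C_n\ge4\eta$, except in three situations, which we check directly.

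*(a) The pair is $o_i,o_j$.* All four sets have the same $m$. At fixed $m$, the increment of $h$ in $x$ is that of $h^*$ up to $x=n-m$, and it equals $d_m$ afterwards. By (∗) and the supermodularity of $h^*$, this increment is non-decreasing in $x$ and $y$. Convexity in $y$ is inherited from $h^*$.

*(b) The pair is $o_i,b_i$.* If $x+m\le n$, the inequality is inherited from $h^*$. Otherwise, adding $o_i$ to $S$ lowers $h$ by exactly $d_m$. Adding $o_i$ to $S+b_i$ lowers $h$ by at most $d_m$. This follows from (∗) when $m<n$, and the decrease is $U_n=d_n$ when $m=n$.

*(c) The pair is $b_i,b_j$, and $o_l\in S$ for all $l\ne i,j$.* Then $S$ has type $(x,0,w)$ with $x\le2$. If $w\le n-2$, the inequality is inherited from $h^*$. If $w=n$, then $h=H-\beta$ on all four sets. If $w=n-1$, put $\kappa=h^*(1,0,n-1)-h^*(0,1,n-1)$. By (15), the second difference equals

$$\begin{cases}h^*(0,0,n-1)-h^*(0,0,n),&x=0,\\ \kappa,&x=1,\\ \kappa+d_{n-1}-\big[h^*(0,1,n-1)-h^*(0,0,n)\big],&x=2.\end{cases}$$

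Each expression is nonnegative, by monotonicity of $g$ and (∗).

Given supermodularity, it suffices to check monotonicity at the full set. If $N=n$, then $h=h^*$. If $N>n$, then $h(\Omega_N)=-\beta$. Removing one $b_i$ leaves this value unchanged, and removing one $o_i$ raises it by $U_{N-1}$.

**Step 5: completing the objective.** On sets of level at least $1$, let $\psi=h-n+\ell d_0$. This function is supermodular. We show that it is nonpositive on level $1$ and non-decreasing.

Let $S$ have level $1$, so that $r=n-1+m$ and $\psi(S)=h(S)-\gamma_1$. There are three cases.

- If $w=0$, then $h(S)=\gamma_1$ by (16).
- If $r>n$, then $h(S)=\gamma_1-wD_{m-1}\le\gamma_1$.
- Otherwise $m=w=1$, and $h(S)\le\Gamma_1-D_0+\eta\le\gamma_1-D_0+2\eta\le\gamma_1$.

Now add an element $a$ to this set $S$. Suppose first that $m=0$, or that $m=y=1$ and $a=o_i$ with $b_i\in S$. Then $h(S)-h(S+a)$ is a marginal gain of $g$, so it is at most $d_0$. In every other case, (13) gives $H(S)-H(S+a)\le U_1+D_1=U_0-C_0$, and so

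$$h(S)-h(S+a)\le1-C_0+2\eta\le d_0.$$

Thus $\psi$ has nonnegative increments at level $1$. By supermodularity, it has nonnegative increments at every higher level.

Define

$$f(S)=\begin{cases}d_0|S|,&\ell\le1,\\ d_0|S|-\psi(S)_+=\min\{d_0|S|,\ n+qd_0-h(S)\},&\ell\ge1.\end{cases}$$

The two cases agree on level $1$, and $f$ is normalized and non-decreasing. The positive part of a non-decreasing supermodular function is supermodular. Hence $\partial_{aa'}f(S)\le0$ when $\ell\ge1$. When $\ell\le0$, only the largest of the four sets can have a nonzero $\psi_+$ term, and again $\partial_{aa'}f(S)\le0$. So $f$ is an objective, and it is $k$-hiding by (16).

Since $g(O)$ and $g(B)$ are at most $nd_0$, we have

$$f(O)=n+qd_0,\qquad f(B)=n+qd_0-\gamma_n.$$

By (6), $f(B)/f(O)=\alpha_{N,k}$.

Every joint action other than $O$ has type $(0,y,0)$ with $y\ge1$. If $y\le n$, then $h\ge U_n-\eta>0$ there. If $y>n$, then $h=\gamma_n>0$. So $O$ is the unique best joint action. Dividing $f$ by $f(O)$ completes the proof. ∎

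## Appendix D. Proof of Theorem 2

**Part 1.** Let $f$ be a $(k-1)$-hiding objective with $f(O)=1$, $f(B)=\alpha_{N,k-1}$, and best joint action $O$. For $k\ge2$, Theorem 1 supplies it. For $k=1$, take $f(S)=|S\cap O|/N$.

To *plant* $f$, draw each $o_i$ independently and uniformly from $\mathcal V_i$, and treat every other action of agent $i$ as a copy of $b_i$. Copying elements preserves monotonicity and submodularity. A fixed joint action contains at least $k$ elements of $O$ with probability at most $\rho=\binom NkV^{-k}$.

Set

$$K=\min\{T,\ \lfloor\Delta/N\rfloor+1\},\qquad L=\min\{\lfloor T/K\rfloor,\ \lfloor\theta/(2\rho)\rfloor\}\ge1.$$

The environment runs $K$ phases of $L$ steps, each with an independently planted copy of $f$. Afterwards it uses $f_t\equiv0$ and keeps $O_t$ unchanged. It is oblivious, and $\Delta(T)\le N(K-1)\le\Delta$.

Fix the algorithm's random bits and the history before a phase. Suppose every evaluation in the phase is answered with the size-dependent value from Definition 2. The algorithm then produces $L$ joint actions that do not depend on the planted $O$.

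With probability at least $1-L\rho\ge1-\theta/2$, none of these contains $k$ elements of $O$. In that event, the true run coincides with the simulated one and earns $\alpha-\theta$ per step. Rewards never exceed $1$, so the expected regret per step is at least $\theta/2$.

The total expected regret is therefore at least $KL\theta/2$, and

$$KL\ge\min\Big\{\frac T2,\ \frac{\Delta+1}N\cdot\frac\theta{4\rho}\Big\}.$$

This proves part 1.

**Part 2.** Write $\alpha^*=\alpha_{N,k}$ and

$$s_t=f_t(O_t),\qquad\Sigma=\mathbb E\sum_ts_t,\qquad\bar\Delta=\mathbb E[\Delta(T)+1].$$

An *epoch* is a maximal interval on which $O_t$ is constant. There are at most $\Delta(T)+1$ epochs.

For a set $I$ of $q$ agents, let $O_{t,I}$ be the guess consisting of their optimal actions. Suppose this guess is used and the followers play $B$. Consider the objective $X\mapsto f_t(O_{t,I}\cup X)-f_t(O_{t,I})$ on $\Omega_n$, where $o_i$ and $b_i$ may denote the same action. Applying (4) to its average over all permutations of the followers gives

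$$f_t(O_{t,I}\cup B)\ge\alpha^*s_t+(1-\alpha^*)W_{t,I}-\sum_{i\notin I}\big[u_{i,t}(o_{i,t})-u_{i,t}(b_i)\big],\tag{19}$$

where

$$W_{t,I}=f_t(O_{t,I})-\frac qn\sum_{i\notin I}\big[f_t(O_{t,I}+o_{i,t})-f_t(O_{t,I})\big].$$

Let $\bar f_j$ be the average of $f_t$ over the $j$-subsets of $O_t$. This sequence is concave and starts at $0$. Hence the average of $W_{t,I}$ over $I$ is $\bar f_q-q(\bar f_{q+1}-\bar f_q)\ge0$.

Condition on the past and on $(f_t,O_t)$. Let $F_{t,I}$ be the expectation of the left side of (19) when $B$ is drawn from the learners of the guess $O_{t,I}$. Let $\Lambda_{t,I,i}$ be the expectation of the $i$-th bracket.

*Followers.* Fix $I$ and $i\notin I$. Within an epoch, the learner $L_{O_{t,I},i}$ and the option $o_{i,t}$ do not change. By Lemma 1(1), on every sample path the corresponding terms $Z(o_{i,t})$ sum to at most $2V(\Delta(T)+1)/\varepsilon^2$.

This learner is called with conditional probability $\varepsilon/M$ at each step. Its reward vector is fixed once the other followers have drawn their actions. Lemma 1(2) therefore gives

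$$\frac\varepsilon M\,\mathbb E\sum_t\Big(\frac{\Lambda_{t,I,i}}{\bar c}-3\varepsilon s_t\Big)\le\frac{2V\bar\Delta}{\varepsilon^2}.\tag{20}$$

*Master.* The master is called with probability $1-\varepsilon$. To fix its reward vector before its draw, we may sample the followers of every guess in advance. The same argument, with the option $O_{t,I}$, gives

$$\mathbb E\sum_tf_t(A_t)\ge(1-\varepsilon)\,\mathbb E\sum_tF_{t,I}-3\varepsilon\Sigma-\frac{2M\bar\Delta}{\varepsilon^2}.\tag{21}$$

Here we have dropped the nonnegative rewards of the training steps.

Now use $F_{t,I}\le s_t$, average (21) over $I$, and substitute (19) and (20):

$$\mathbb E\sum_tf_t(A_t)\ge\big(\alpha^*-(4+3n\bar c)\varepsilon\big)\Sigma-(2+2n\bar c)\frac{MV\bar\Delta}{\varepsilon^3}.$$

Choose $\varepsilon=(\alpha^*-\alpha)/(4+3n\bar c)$. Since $MV=\binom NkV^k$, part 2 follows. The last claim of the theorem also uses the trivial bound $\mathrm{Reg}_T^{(\alpha)}\le T$. ∎

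## Appendix E. Proof of Theorem 3

**Part 1.** For $k=1$ there are no leaders, and (19) gives

$$\mathrm{Reg}_T^{(\alpha)}\le\sum_i\sum_t\big[u_{i,t}(o_{i,t})-u_{i,t}(a_{i,t})\big].$$

At every step, let each agent run entropic mirror descent with step size $\eta$ on the probability vectors with $p_a\ge1/(VT)$. It uses importance-weighted estimates $\hat\ell$ of the losses $(1-u_{i,t}/\bar c)/2\in[0,1]$. For nonnegative $\hat\ell$ and any $v$ in this set, the standard one-step inequality [17] is

$$\eta\langle\hat\ell,p-v\rangle\le\mathrm{KL}(v\|p)-\mathrm{KL}(v\|p')+\frac{\eta^2}2\sum_ap_a\hat\ell_a^2.$$

On each epoch, take $v=(1-1/T)\mathbf e_{o_{i,t}}+\mathbf 1/(VT)$ and telescope, using $\mathrm{KL}(v\|p)\le\ln(VT)$. Since $o_{i,t}$ is chosen before the draw, each agent's expected regret in these losses is at most

$$\frac{(\Delta+1)\ln(VT)}\eta+\frac{\eta VT}2+1.$$

Optimizing $\eta$ and multiplying by $2N\bar c$ proves part 1.

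**Part 2.** Here $n=N$ and $\alpha=1-1/E_N$. Let $\tau$ be as in Appendix B, and draw a joint action $O$ uniformly.

*A random target.* Draw an owner $i\in[N]$ uniformly. Then draw a set $J$ of agents as follows.

- With probability $\tau$, let $J=[N]$.
- For each $j=0,\dots,N-1$, with probability $1/(E_N\,j!)$, let $J$ be a uniform $j$-subset of $[N]\setminus\{i\}$.

The target is seen by $o_i$ and by all actions outside $O$ of the agents in $J$. Let $f_t(S)$ indicate whether some action in $S$ sees the target. Then $f_t(O)=1$, and the feedback is equivalent to the set $X$ of agents that see the target.

If no action of $O$ is executed, then $X=J$, whose law is

$$\nu(X)=\frac{(N-|X|)!}{E_N\,N!}\quad\text{for }X\ne[N],\qquad\nu([N])=\tau.$$

Suppose instead that $o_i$ is the only executed action of $O$. Then $i\in X$ exactly when $i$ is the owner. So a set $X\ni i$ has probability

$$\frac{(N-|X|)!}{E_N\,N!}+\frac\tau N\,\mathbf 1(X=[N])=\nu(X).$$

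The law of $X\setminus\{i\}$ is unchanged, so $X$ again has law $\nu$. In both cases, the expected reward is $1-\nu(\emptyset)=\alpha$.

*One phase.* Let $V\le L\le V^2/(4N^2)$ and $\theta=c\sqrt{V/L}$, where $c\le1/2$ is a small constant. At each of $L$ steps, draw an independent target, but with probability $\theta$ replace $J$ by $\emptyset$. Call a step a *hit* if at least two actions of $O$ are executed. After the first hit, the environment uses $f_t\equiv0$ for the rest of the phase.

Before the first hit, the feedback has law

$$\nu_0=(1-\theta)\nu+\theta\,\mathbf e_\emptyset\qquad\text{or}\qquad\nu_i=\nu_0+\frac\theta N(\mathbf e_{\{i\}}-\mathbf e_\emptyset),$$

according to whether no action of $O$, or only $o_i$, is executed. Each such step has expected regret at least $\theta(\alpha-1/N)\ge\theta/6$. The hit itself has regret at least $-1$.

We now bound the probability of a hit by comparing two processes. In the first, the feedback always has law $\nu_0$. In the second, it has law $\nu_i$ when $o_i$ is the only executed action of $O$, and law $\nu_0$ otherwise. The second process agrees with the true one up to the choice of the first hit, so they have the same hit probability.

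In the first process, the actions are independent of $O$. A hit therefore has probability at most $LN^2/V^2\le1/4$. Also, the expected number of steps that use an action of $O$ is at most $LN/V$.

Since $\nu$ has full support and $\nu_i\ge\nu/2$, we have $\mathrm{KL}(\nu_0\|\nu_i)\le\chi^2(\nu_0\|\nu_i)=O(\theta^2)$. By the chain rule, the divergence between the two joint laws of $O$ and the transcript is $O(L\theta^2/V)=O(c^2)$. For small enough $c$, Pinsker's inequality bounds the true hit probability by $1/2$.

For large $V$, the expected regret of the phase is thus at least

$$\frac{\theta L}{12}-1=\Omega(\sqrt{VL}).$$

*All phases.* Use $K=\lfloor\Delta/N\rfloor+1$ independent phases of length

$$L=\min\{\lfloor T/K\rfloor,\ \lfloor V^2/(4N^2)\rfloor\},$$

followed by zero objectives. Then $\Delta(T)\le\Delta$. For large $V$, the assumptions on $T$ give $L\ge V$ and $L=\Omega(T/(\Delta+1))$. The total expected regret is $\Omega(K\sqrt{VL})=\Omega(\sqrt{VT(\Delta+1)})$. ∎
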